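# Eliciting and pooling predictions for decision making from experts who disagree

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal asks several experts to predict the outcome of each action available to her. The experts disagree and do not revise their beliefs on hearing one another. For each action, she combines their predictions using an *opinion pool*. She takes an action of highest expected utility under the pooled predictions, observes its outcome, and pays the experts by decision scoring rules. We ask which pools can be implemented. By this we mean that honesty is a dominant strategy for risk-neutral experts, however ties are broken, and that an expert strictly loses by bringing about an action that his honest report would have ruled out.

Suppose there are at least two actions, finitely many but at least three outcomes, and that beliefs have full support. We show that the arithmetic mean is the only anonymous and unanimous pool that can be implemented for every utility function. Utility functions with values in $\{0,1\}$ already force this conclusion. The payments may be tailored to the utility function, and we assume neither continuity nor monotonicity of the pool.

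We then drop anonymity and unanimity. Among pools that are injective in each expert's report, those implementable for every utility function are exactly the ones that draw an outcome from each prediction and apply a randomized voting rule to the draws. With only two outcomes, many nonlinear anonymous and unanimous pools can be implemented.

**Keywords:** mechanism design, decision scoring rules, opinion pooling, principal-expert problems, functional equations

## 1 Introduction

Imagine a company that must choose a design for its next product and hires several consultants. They have seen the same data and heard each other's arguments, but they still disagree about how each design would fare. The company will combine their forecasts and build the design that looks best. It could average the forecasts. It could also take their geometric mean, or use medians to limit the influence of outliers. It can pay the consultants based on their forecasts and on what happens to the design it builds. Can it pick whichever method of combination it finds most reasonable, and then look for payments that keep the consultants honest?

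For a single expert, Oesterheld and Conitzer (2019) characterize the *decision scoring rules* that induce an honest recommendation. Essentially, these rules sell the expert shares in the principal's project. When they turn to multiple experts, they set aside the model in which each expert simply holds his own distributions, because they see no principled way to aggregate such beliefs (their Section 3.1). They assume a common prior instead. We take up the model they set aside, and find that incentives themselves select a method of aggregation.

Call a pool *anonymous* if it treats the experts alike and *unanimous* if it adopts any prediction they all share. A pool is a way of forming beliefs, so we ask that the same pool be usable whichever outcomes the principal happens to want. Our main result (Theorem 7) is that, in the setting of Section 2.1 and with at least three outcomes, **the arithmetic mean is the only anonymous, unanimous pool that can be implemented for every utility function**. In particular, geometric pools and pools based on medians fail. There is no such restriction when the forecasts have no influence on the decision, since each expert can then be scored separately.

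The difficulty is that the experts have no stake of their own in the decision. The principal can therefore reward them with an arbitrarily convex function of her pooled expected utility, and can choose that function anew for each report of the other experts. This freedom is real. It makes many nonlinear pools implementable when there are two outcomes, and some even when there are more outcomes but anonymity is dropped (Section 3).

The proof has two parts. First, we show that each expert's influence on the pool is either affine or passes through a single linear statistic of his report (Sections 2.2 and 2.3). Second, we use Ramsey's theorem to rule out the latter possibility for anonymous, unanimous pools, without any regularity assumption (Sections 2.4 and 2.5). Section 2.6 interprets the resulting payments, and Section 2.7 discusses earlier work.

### 1.1 General notation

Let $\Omega$ be a finite set of outcomes. We write $\Delta(\Omega)$ for the distributions over $\Omega$ and $\Delta$ for those with full support. The set $\Delta$ is open in the affine space $\mathbb A=\{x\in\mathbb R^\Omega\mid\sum_\omega x_\omega=1\}$, whose space of directions is $V=\{v\in\mathbb R^\Omega\mid\sum_\omega v_\omega=0\}$. Topological notions and subgradients are relative to $\mathbb A$. We write $e_\omega$ for the point mass on $\omega$ and $x_E=\sum_{\omega\in E}x_\omega$ for the probability of an event $E$. The expectation of $u:\Omega\to\mathbb R$ under $x$ is $u\cdot x$.

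Superscripts index experts, and $-i$ refers to all experts but $i$. As in Oesterheld and Conitzer's paper, the principal is "she" and an expert is "he".

## 2 Implementing an opinion pool

### 2.1 Setting

The principal has a finite set $A$ of at least two actions and a utility function $u:\Omega\to\mathbb R$. There are $n$ experts. Expert $i$ has a belief $P^i\in\Delta^A$, where $P^i_a$ is his prediction for action $a$. Every such belief is possible. He maximizes his expected payment under this belief, whatever the others report. Such immutable beliefs are also assumed in work on wagering (Lambert et al., 2015).

**Definition 1.** A *pool* is a function $\Pi:\Delta^n\to\Delta(\Omega)$. It is *anonymous* if it is symmetric in its arguments and *unanimous* if $\Pi(x,\dots,x)=x$ for all $x$. A *section* of $\Pi$ is a function $S=\Pi(\cdot,M)$ obtained by fixing the arguments $M\in\Delta^{n-1}$ of all experts but one.

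After receiving reports $\hat P=(\hat P^1,\dots,\hat P^n)$, the principal takes some action $a$ from
$$\operatorname{opt}(\hat P)=\arg\max_{a\in A}\ u\cdot\Pi(\hat P^1_a,\dots,\hat P^n_a).$$
She observes its outcome $\omega$ and pays expert $i$ a real amount $s_i(\hat P,a,\omega)$. We call $(s_i)_i$ a *decision scoring rule* (DSR).

Constant payments make honesty weakly optimal under any pool. To exclude them, we adapt Oesterheld and Conitzer's notion of right-action properness.

**Definition 2.** A DSR is *right-action proper* for $\Pi$ and $u$ if for all $i$, $P^i$, $\hat P^i$, $\hat P^{-i}$, all $a\in\operatorname{opt}(P^i,\hat P^{-i})$ and all $\hat a\in\operatorname{opt}(\hat P^i,\hat P^{-i})$,
$$\mathbb E_{O\sim P^i_{\hat a}}\big[s_i((\hat P^i,\hat P^{-i}),\hat a,O)\big]\ \le\ \mathbb E_{O\sim P^i_a}\big[s_i((P^i,\hat P^{-i}),a,O)\big],\tag{1}$$
with strict inequality whenever $\hat a\notin\operatorname{opt}(P^i,\hat P^{-i})$. If such a DSR exists, $\Pi$ is *implementable for $u$*.

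Thus honesty must be optimal however the principal breaks ties. We return to this point in Section 3.3. The *bet* on an event $E$ is the utility function $\mathbf 1_E$.

An example shows what can go wrong. Take two experts, two actions $a,b$, three outcomes, and the geometric pool $\Pi_\omega(x,y)\propto\sqrt{x_\omega y_\omega}$. The principal bets on the first two outcomes. Expert 2 reports the uniform distribution for both actions. Expert 1 believes $(.22,.22,.56)$ about $b$, which gives $b$ a pooled value of about $.556$.

If his belief about $a$ is $(.49,.01,.5)$ or $(.01,.49,.5)$, then $a$ has value about $.531$ and $b$ is chosen. At the midpoint $(.25,.25,.5)$, action $a$ has value about $.586$ and is chosen. So at the midpoint he must strictly prefer the payments from his honest report to those from any report leading to $b$. Expected payments are linear in beliefs. He therefore has the same strict preference at one of the two endpoints, and misreports there.

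### 2.2 Convex indices

The example is an instance of a general constraint: an expert's pooled expected utility must order his predictions in the same way as some convex function.

**Lemma 1.** *Let $\Pi$ be implementable for $u$, let $S$ be a section of $\Pi$, and let $W=u\cdot S$. There is a convex $g:\Delta\to\mathbb R$ such that $W(x)\ge W(y)$ iff $g(x)\ge g(y)$.*

*Proof.* Let $S=\Pi(\cdot,M)$ be a section for expert $i$, and let the others report $M$ for every action. By (1), the expected payment $G(P)$ from honestly reporting $P$ does not depend on how ties are broken. Put $g(x)=G(x,\dots,x)$.

After a report $(y,\dots,y)$, every action is optimal. Fix one action. By (1), $g(x)$ is the maximum over $y$ of the expectation under $x$ of the payment for this report and action. So $g$ is convex.

Now suppose $W(x)\ge W(y)$. Let $P$ assign $x$ to an action $a$ and $y$ to all other actions, so that $a$ is optimal under $P$. Experts with beliefs $P$ and $(x,\dots,x)$ can imitate each other, with $a$ being chosen in both cases. Hence $G(P)=g(x)$. The expert with belief $P$ can also report $(y,\dots,y)$. If some $b\ne a$ is then chosen, he expects $g(y)$. By (1), $g(y)\le g(x)$. The inequality is strict if $W(y)<W(x)$, because then $b$ is not optimal under $P$. ∎

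In the other direction, we use the standard construction of payments from subgradients (cf. Cai et al., 2013, Theorem 4).

**Lemma 2.** *Suppose that for each $i$ and $\hat P^{-i}$ there is a strictly increasing $\psi:\mathbb R\to\mathbb R$ such that*
$$g_a(x)=\psi\big(u\cdot\Pi(x,\hat P^{-i}_a)\big)$$
*is convex in $x$ for every action $a$. Then $\Pi$ is implementable for $u$.*

*Proof.* If $a$ is chosen, pay $g_a(\hat P^i_a)+\xi\cdot(e_\omega-\hat P^i_a)$, where $\xi$ is a subgradient of $g_a$ at $\hat P^i_a$. A report leading to $\hat a$ yields at most $g_{\hat a}(P^i_{\hat a})$ in expectation. Honesty yields $\max_a g_a(P^i_a)$. The actions attaining this maximum are exactly those in $\operatorname{opt}(P^i,\hat P^{-i})$. ∎

### 2.3 How one expert can influence the pool

Call $f:\Delta\to\mathbb R$ a *ridge function* with *direction* $\ell\in V$ if $f(x)-f(y)$ always has the same sign as $\ell\cdot(x-y)$. We allow $\ell=0$. Along any line, a ridge function is strictly monotone or constant. It is constant along a line parallel to $v$ iff $\ell\cdot v=0$.

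We now apply Lemma 1 to both a bet and the opposite bet. The idea that convexity forces flat level sets to be parallel goes back to Aumann (1975); see also Reny (2013). We prove the version we need.

**Lemma 3.** *If $\Pi$ is implementable for $\mathbf 1_E$ and $\mathbf 1_{\Omega\setminus E}$, then $S_E$ is a ridge function for every section $S$.*

*Proof.* Write $W=S_E$ and assume that $W$ is not constant. Lemma 1 gives convex, hence continuous, functions $g$ and $\tilde g$ that order $\Delta$ as $W$ and $-W$ do, respectively. A local minimum of $g$ would be a global minimum of $g$, and thus an interior maximum of $\tilde g$. This would make $\tilde g$ constant. So $g$ has no local minimum, and likewise $\tilde g$ has none.

Fix $x$. The sets $\{g<g(x)\}$ and $\{\tilde g<\tilde g(x)\}$ are disjoint, open and convex. Their complement in $\Delta$ is the level set of $x$, and this level set lies in the closure of each. A hyperplane $H_x$ separating them therefore contains the level set and meets neither of them. So the level set is exactly $H_x\cap\Delta$.

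It remains to show that these hyperplanes are parallel. Take $p_0,p_1$ with $g(p_0)<g(p_1)$. Put $z=p_1-p_0$ and $p_t=p_0+tz$. The line through these points lies in no level set, so it meets each level set at most once. Hence $g$ is strictly increasing along it.

For $t\in[0,1]$, choose a subgradient $\xi_t$ of $g$ at $p_t$. It is orthogonal to $H_{p_t}$. The numbers $m_t=\xi_t\cdot z$ are positive and non-decreasing in $t$. The normal vectors $\nu_t=\xi_t/m_t$ are bounded, since subgradients are bounded on the segment.

For $s<t$ and a unit vector $d\in V$, put $v=d-(\nu_s\cdot d)z$. Then $\xi_s\cdot v=0$. These vectors $v$ are bounded, so there is one $\rho>0$ for which $p_s\pm\rho v$ always lie in $\Delta$. Both points lie in $H_{p_s}$, so $g(p_s\pm\rho v)=g(p_s)$. The subgradient inequalities at $p_t$ and then at $p_s$ give
$$\rho\,|\xi_t\cdot v|\ \le\ g(p_s)-g(p_t)+m_t(t-s)\ \le\ (m_t-m_s)(t-s).$$
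Since $\xi_t\cdot v=m_t(\nu_t-\nu_s)\cdot d$, we obtain
$$\|\nu_t-\nu_s\|\le\frac{(m_t-m_s)(t-s)}{\rho\,m_0}.$$
Summing over $N$ equal steps gives $\|\nu_1-\nu_0\|\le(m_1-m_0)/(\rho m_0N)$. Letting $N\to\infty$ shows that $\nu_0=\nu_1$.

Thus $g$ is a continuous, injective function of a single linear functional. That function is strictly monotone, so $W$ is a ridge function. ∎

Call a map $S:\Delta\to\mathbb A$ *tame* if $S_E$ is a ridge function for every event $E$ with one or two elements. The additivity of probabilities turns tameness into an instance of Pexider's equation (see Aczél, 1966).

**Lemma 4.** *Let $S$ be tame. If two of its coordinates have linearly independent directions, then $S$ is affine. Otherwise, $S(x)$ depends on $x$ only through one linear functional.*

*Proof.* The second claim is immediate. In the first case, the direction of every non-constant coordinate is independent of the direction of some other coordinate. So it suffices to prove the following: if $f_1$, $f_2$ and $f_1+f_2$ are ridge functions with directions $\ell_1,\ell_2,\ell_3$, and $\ell_1,\ell_2$ are independent, then $f_1$ is affine.

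The vector $\ell_3$ is not a nonzero multiple of $\ell_1$. Otherwise $f_2$ would be constant along every vector orthogonal to $\ell_1$. So there is a $v$ with $\ell_3\cdot v=0$ and $\ell_1\cdot v=1$. There is also a $z$ with $\ell_2\cdot z=0$ and $\ell_1\cdot z=1$. For $x\in\Delta$ and small $h$,
$$f_1(x+hv)-f_1(x)=f_2(x)-f_2(x+hv).$$
The right-hand side does not change if we replace $x$ by $x+tz$ for small $t$.

Write $f_1(x)=\phi(\ell_1\cdot x)$ and $\chi(h)=\phi(\ell_1\cdot x+h)-\phi(\ell_1\cdot x)$. We have shown that $\chi(t+h)=\chi(t)+\chi(h)$ for small $t,h$. As $\chi$ is monotone, it is linear near $0$. Hence $\phi$ is locally affine on an interval, and therefore affine. ∎

### 2.4 Symmetry near agreement

Lemma 4 allows each section its own statistic, and allows some sections to be constant. For instance, a pool might ignore every lone dissenter, as a median does. The next lemma uses anonymity to get control over profiles at which many reports coincide.

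Let $I$ be an open interval. Call $w:I^n\to\mathbb R$ *separately monotone* if each of its one-variable sections is strictly increasing, strictly decreasing or constant. Which case applies may depend arbitrarily on the other variables.

**Lemma 5.** *Let $n\ge2$, and let $w:I^n\to\mathbb R$ be symmetric and separately monotone.*

*(a) If $t\mapsto w(t,\dots,t)$ is constant, then $w$ is constant.*

*(b) If $t\mapsto w(t,\dots,t)$ is strictly increasing, then $w(\cdot,s,\dots,s)$ is strictly increasing for some $s\in I$.*

*Proof.* Give each multiset $M$ of $n-1$ points of $I$ the sign $+1$, $-1$ or $0$, according to whether $w(\cdot,M)$ is increasing, decreasing or constant. Ramsey's theorem (1930) says that if the $(n-1)$-element subsets of an infinite set are colored with finitely many colors, then all such subsets of some infinite subset have the same color. So there are points $t_1<\dots<t_{2n-2}$ such that any $n-1$ *distinct* ones have the same sign $\sigma$.

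We claim that, for $k=0,\dots,n-2$, a multiset $M$ has sign $\sigma$ if it has at least $n-1-k$ distinct elements and all of them lie among $t_{k+1},\dots,t_{2n-2-k}$.

The case $k=0$ holds by construction. Let $k\ge1$. We may assume that $M$ has a repeated element, so $M=(s,N)$ with $s$ occurring in $N$. Put $r=t_k$ and $r'=t_{2n-1-k}$, so that $r<s<r'$. The multisets $(r,N)$ and $(r',N)$ each have one more distinct element than $M$. By induction, both have sign $\sigma$. By symmetry,
$$w(r',M)-w(r,M)=\big[w(s,r',N)-w(r,r',N)\big]+\big[w(r',r,N)-w(s,r,N)\big].$$
Both brackets have sign $\sigma$. Hence so does $M$, which proves the claim.

For $k=n-2$, the claim says that every multiset drawn from $T=\{t_{n-1},t_n\}$ has sign $\sigma$. Raising the arguments one at a time shows that $w(t_n,\dots,t_n)-w(t_{n-1},\dots,t_{n-1})$ has sign $\sigma$.

In case (b), $\sigma=+1$, and we take $s=t_n$. In case (a), $\sigma=0$, so $w$ is constant on $T^n$. A section that takes the same value twice is constant. By induction on $j$, $w$ is therefore constant on $I^j\times T^{n-j}$ for all $j\le n$. ∎

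### 2.5 Characterization

We can now solve the functional equation behind our question. For the sake of the induction, we allow values anywhere in $\mathbb A$.

**Lemma 6.** *Let $|\Omega|\ge3$. Suppose that $\Pi:\Delta^n\to\mathbb A$ is symmetric, satisfies $\Pi(x,\dots,x)=x$, and has only tame sections. Then $\Pi(x^1,\dots,x^n)=\frac1n\sum_i x^i$.*

*Proof.* We use induction on $n$. The case $n=1$ is trivial, so let $n\ge2$. For distinct outcomes $\alpha,\beta$, an *$\alpha\beta$-line* is a nonempty intersection $L$ of $\Delta$ with a line parallel to $e_\alpha-e_\beta$. We identify $L$ with an open interval via the $\alpha$-coordinate. For $\gamma\notin\{\alpha,\beta\}$, all points of $L$ have the same $\gamma$-coordinate, which we denote by $L_\gamma$.

**Step 1: agreement is preserved along these lines.** On $L^n$, the function $\Pi_\gamma$ is symmetric, separately monotone, and equal to $L_\gamma$ on the diagonal. By Lemma 5(a),
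$$\Pi_\gamma=L_\gamma\quad\text{on }L^n.\tag{2}$$

**Step 2: a lone dissenter receives a linear weight.** We show that for every $x$ there is a number $\lambda(x)$ with
$$\Pi(y,x,\dots,x)=x+\lambda(x)(y-x)\quad\text{for all }y.\tag{3}$$
Let $S=\Pi(\cdot,x,\dots,x)$. If $S$ is constant, take $\lambda(x)=0$.

Otherwise, apply (2) to the lines through $x$. This shows that the direction of $S_\gamma$ is orthogonal to $e_\alpha-e_\beta$ for all $\alpha,\beta\ne\gamma$. These vectors span $\{v\in V\mid v_\gamma=0\}$, so $S_\gamma(y)$ depends only on $y_\gamma$. At least two coordinates of $S$ are non-constant, because the coordinates sum to $1$. Since $|\Omega|\ge3$, any two coordinate functionals are linearly independent on $V$. So $S$ is affine by Lemma 4.

Thus $S_\gamma(y)=x_\gamma+\lambda_\gamma(y_\gamma-x_\gamma)$ for some numbers $\lambda_\gamma$. Summing over $\gamma$ gives $\sum_\gamma\lambda_\gamma v_\gamma=0$ for all $v\in V$. Hence the $\lambda_\gamma$ are all equal, which proves (3).

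**Step 3: the weight is $1/n$.** Fix an $\alpha\beta$-line $L$ and a third outcome $\gamma$. Let $\pi$ be the restriction of $\Pi_\alpha$ to $L^n$. It is symmetric and separately monotone, and $\pi(t,\dots,t)=t$. By Lemma 5(b), there is an $s\in L$ with $\lambda(s)\ne0$.

Choose $y\in\Delta$ with $y_\gamma\ne L_\gamma$, and define
$$w(M)=\Pi_\gamma(y,M)-L_\gamma\qquad(M\in L^{n-1}).$$
This function is symmetric and separately monotone. By (3), $w(s,\dots,s)\ne0$. We claim that
$$w(M)\ne0\ \Longrightarrow\ \pi(\cdot,M)\text{ is affine on }L.\tag{4}$$
Indeed, let $S=\Pi(\cdot,M)$. By (2), $S_\gamma$ equals $L_\gamma$ on $L$, but it takes a different value at $y$. Its direction is therefore nonzero and orthogonal to $e_\alpha-e_\beta$. If $S_\alpha$ is constant on $L$, then (4) holds trivially. If not, the direction of $S_\alpha$ is not orthogonal to $e_\alpha-e_\beta$. The two directions are then independent, and Lemma 4 gives (4).

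Next, we find many points at which $w\ne0$. Call a finite set $F\subset L$ *good* if each of its subsets with at most $n-1$ elements can be extended to a tuple in $L^{n-1}$ at which $w\ne0$. The empty set is good.

Suppose $F$ is good. For each $N\subseteq F$ with at most $n-2$ elements, fix an extension $(N,t_0,N')$ at which $w\ne0$. The section $t\mapsto w(N,t,N')$ has at most one zero. Hence $F\cup\{t\}$ is good for all but finitely many $t$.

We may therefore add points one at a time, each in a prescribed subinterval. Visiting every subinterval with rational endpoints $n$ times, we obtain disjoint dense sets $D_1,\dots,D_n\subset L$ such that $w\ne0$ at any $n-1$ distinct points of their union. By (4) and symmetry, $\pi$ is affine in each variable on $D_1\times\dots\times D_n$.

Pick two points from each $D_j$. Let $B$ be the polynomial, affine in each variable, that agrees with $\pi$ on the resulting $2^n$ tuples. Freeing one variable at a time shows that $\pi=B$ on $D_1\times\dots\times D_n$. A monotone function that agrees with an affine function on a dense subset of an open interval agrees with it on the whole interval. Freeing one variable at a time once more therefore gives $\pi=B$ on $L^n$.

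It follows that $B$ is symmetric. So it is a combination of the elementary symmetric polynomials of degrees $k=0,\dots,n$, with some coefficients $b_k$. On the diagonal, $\sum_k b_k\binom nk t^k=t$. Hence $b_1=1/n$ and all other coefficients vanish. Comparing with (3) gives $\lambda(x)=1/n$ on $L$. Every $x\in\Delta$ lies on such a line, so $\lambda\equiv1/n$.

**Step 4: removing one expert.** Fix $y\in\Delta$ and define
$$\Pi'(x^2,\dots,x^n)=\frac{n\,\Pi(y,x^2,\dots,x^n)-y}{n-1}.$$
This map takes values in $\mathbb A$, is symmetric, and has tame sections. By (3) and Step 3, $\Pi'(x,\dots,x)=x$. By induction, $\Pi'$ is the arithmetic mean of its arguments. Since $y$ was arbitrary, the same holds for $\Pi$. ∎

**Theorem 7.** *Let $|A|\ge2$ and $|\Omega|\ge3$, and let $\Pi$ be an anonymous, unanimous pool. The following are equivalent.*

1. *$\Pi$ is implementable for every utility function.*
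2. *$\Pi$ is implementable for every bet.*
3. *$\Pi(x^1,\dots,x^n)=\frac1n\sum_i x^i$.*

*Proof.* Statement 1 trivially implies 2. Given 2, all sections are tame by Lemma 3, and Lemma 6 yields 3. Given 3, $u\cdot\Pi$ is affine in each argument, so Lemma 2 with $\psi(t)=t$ yields 1. ∎

The proof uses only bets for and against events with at most two outcomes. With three outcomes, for example, six utility functions suffice to single out the mean.

### 2.6 Interpretation: shares in the pooled prediction

Suppose the mean pool selects action $a$. Write $\hat\mu^j=u\cdot\hat P^j_a$, and let $\bar\mu$ be the average of these numbers. For a positive, non-decreasing function $f$, Lemma 2 with $\psi(t)=\int_0^tf$ gives the right-action proper rule
$$s_i=f(\bar\mu)(y_i-\bar\mu)+\int_0^{\bar\mu}f(t)\,dt+C_i(\hat P^{-i}),\qquad y_i=\frac1n\Big(u(\omega)+\sum_{j\ne i}\hat\mu^j\Big).$$
Here $C_i$ is arbitrary, since expert $i$ cannot affect it.

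This is the single-expert rule of Oesterheld and Conitzer (2019, Theorem 3), with $y_i$ in place of the realized utility. Expert $i$ buys shares in the pooled estimate that results when his own prediction is replaced by what actually happened. If $f$ is strictly increasing, he also strictly loses by misreporting the mean of the chosen action.

### 2.7 Related work

#### 2.7.1 Decision scoring rules

Othman and Sandholm (2010) identified the incentive problems of deterministic decision rules. Chen et al. (2014) show that randomizing over all actions avoids them. They also relate the elicitation of a recommendation to convex representations of the principal's preferences, and Lemma 1 is a version of that idea. Hudson (2024) obtains deterministic choice through zero-sum competition. His analysis concerns equilibria among experts who share the true belief, rather than dominant strategies for experts who disagree.

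#### 2.7.2 Cai et al. (2013) and York et al. (2021)

These are the closest results we know. Cai et al. consider bidders who report both predictions and private values for the alternatives. They prove that total value plus a function of the predictions can be maximized truthfully iff that function is convex in each prediction (their Theorems 4 and 5). In their model, applying this to $u$ and $-u$ would make a pool affine in each argument at once.

Their necessity proof relies on the private values, which fix the scale on which predictions are traded off against money. Our experts have no such values, and convexity is then not necessary, as Section 3 shows. Theorem 7 says that for anonymous, unanimous pools on at least three outcomes, this extra freedom is nonetheless of no use.

York et al. implement weighted linear pools for lending decisions with binary outcomes, using a Vickrey–Clarke–Groves mechanism. The rule of Section 2.6 with constant $f$ is essentially theirs. They also allow nonlinear pools when each loan is decided separately, but do not characterize the implementable pools.

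#### 2.7.3 Characterizations of pools and mechanisms

Aczél and Wagner (1980) and McConway (1981) derive linear pooling for three or more outcomes. They assume that the pooled probability of an event depends only on the experts' probabilities for that event. We make no such assumption, although Step 2 above resembles their arguments. Genest and Zidek (1986) survey axioms for pools. Neyman and Roughgarden (2021) associate pools with proper scoring rules through a max-min criterion. In these works the pool does not determine which prediction gets tested.

In spirit, Theorem 7 parallels Roberts' (1979) characterization of truthful mechanisms as affine maximizers. In our setting, however, the threshold of three applies to outcomes, and two actions suffice.

## 3 Relaxing the assumptions

### 3.1 Pools that are not anonymous

Given a randomized voting rule $K:\Omega^n\to\Delta(\Omega)$, define the *sampling pool*
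$$\Pi(x^1,\dots,x^n)=\sum_{\omega_1,\dots,\omega_n}x^1_{\omega_1}\cdots x^n_{\omega_n}\,K(\omega_1,\dots,\omega_n).$$
This is the distribution obtained by drawing one outcome independently from each prediction and applying $K$. Choosing a draw uniformly at random gives the arithmetic mean.

**Theorem 8.** *Every sampling pool is implementable for every utility function. Conversely, let $|A|\ge2$ and $|\Omega|\ge3$. If all sections of $\Pi$ are injective and $\Pi$ is implementable for every bet, then $\Pi$ is a sampling pool.*

*Proof.* A sampling pool is affine in each argument, so Lemma 2 applies.

For the converse, all sections are tame by Lemma 3. Since $\dim V\ge2$, an injective section cannot depend on only one linear functional. So all sections are affine by Lemma 4. Interpolating on an affine basis contained in $\Delta$ extends $\Pi$ to a map on $\mathbb A^n$ that is affine in each argument. By continuity, the extension maps $\Delta(\Omega)^n$ into $\Delta(\Omega)$. Take $K(\omega_1,\dots,\omega_n)=\Pi(e_{\omega_1},\dots,e_{\omega_n})$. ∎

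Unanimity does not reduce these pools to weighted averages. Take two experts and follow a random one of their draws, except that expert 1 prevails whenever the draws are outcomes $1$ and $2$, in either order. This gives the unanimous pool
$$\Pi(x,y)=\tfrac12(x+y)+\tfrac12(x_1y_2-x_2y_1)(e_1-e_2).$$

The injectivity assumption in Theorem 8 cannot be dropped. Let expert 1 act as a referee between two others:
$$\Pi(x,y,z)=\theta y+(1-\theta)z,\qquad\theta=\tfrac13\exp(x_1).$$
This pool is unanimous. It is not affine in $x$, so it is not a sampling pool. Yet it is implementable for every $u$.

For experts 2 and 3, take $\psi(t)=t$ in Lemma 2. For expert 1, the value of action $a$ has the form $b_a+c_a\theta$. The second derivative of $\exp(\kappa(b_a+c_a\theta))$ with respect to $x_1$ has the sign of $\kappa c_a\theta(1+\kappa c_a\theta)$. As $\theta>1/3$, this is non-negative for all $a$ if $\kappa>0$ is at least $3/|c_a|$ for each negative $c_a$. So $\psi(t)=e^{\kappa t}$ works.

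### 3.2 Two outcomes, or a single bet

**Proposition 9.** *Let $F:[0,1]^n\to[0,1]$ be twice continuously differentiable with strictly positive partial derivatives. Suppose that $\Pi_E(x^1,\dots,x^n)=F(x^1_E,\dots,x^n_E)$ for some nonempty proper event $E$. Then $\Pi$ is implementable for $\mathbf 1_E$ and $\mathbf 1_{\Omega\setminus E}$. If $|\Omega|=2$, it is implementable for every utility function.*

*Proof.* By compactness, there is a $\kappa>0$ with $\kappa(\partial_iF)^2\ge|\partial_i^2F|$ everywhere, for all $i$. Then both $e^{\kappa F}$ and $e^{-\kappa F}$ are convex in each argument, and Lemma 2 applies to both bets. With two outcomes, every non-constant utility function is a positive affine transformation of one of these bets. Constant utility functions are trivial. ∎

For example, $F(p)=\log\big(\frac1n\sum_ie^{p_i}\big)$ defines an anonymous, unanimous pool on two outcomes that is nonlinear for $n\ge2$. On more outcomes, we can combine it with the mean pool's conditional distributions given $E$ and given $\Omega\setminus E$. Thus Theorem 7 fails for two outcomes. It also fails if we require implementability only for one bet and its opposite.

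### 3.3 A fixed tie-breaking rule

Definition 2 requires honesty under every way of breaking ties. This does not matter for pools in which each expert can always nudge each event's probability in either direction.

**Proposition 10.** *Suppose the principal commits to one deterministic tie-breaking rule, and Definition 2 is required only for the actions that this rule selects. Theorem 7 remains true for pools in which $S_E$ has no local maximum or minimum, for every section $S$ and every nonempty proper event $E$.*

*Proof.* It suffices to reprove Lemma 1 when $W$ has no local extremum. Let $g_a(x)$ be the supremum, over reports leading to $a$, of the expected payment under $x$. Since $W$ has no minimum, there is a belief that assigns $x$ to $a$ and makes $a$ the unique optimum. Honesty at that belief attains the supremum. So $g_a$ is finite and convex, and hence continuous.

Let $a\ne b$ and $W(x)>W(y)$. Right-action properness at the belief that assigns $x$ to $a$ and $y$ to all other actions gives $g_a(x)>g_b(y)$. If only $W(x)\ge W(y)$, approach $x$ by points of larger $W$ to get $g_a(x)\ge g_b(y)$. Taking $x=y$ and exchanging $a$ and $b$ shows that $g_a=g_b$. This common function is the required $g$. ∎

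## 4 Conclusion

When predictions determine which action is taken, the choice of an opinion pool is also a question about incentives. With at least three outcomes, the only anonymous, unanimous pool that is implementable for every bet is the arithmetic mean. It can be implemented by selling each expert shares in the pooled prediction. If we replace anonymity and unanimity by injectivity in each report, we obtain the sampling pools.

Several questions remain. The referee example shows that a classification of all implementable pools must go beyond sampling pools. We have assumed that the same pool is applied to each action separately, and we do not know what is possible if the weights for one action may depend on the reports about another. We also do not know whether Proposition 10 holds without its condition on local extrema. Finally, it would be useful to know which further pools become available if the principal accepts a small loss in expected utility, and how large the payments must then be.
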